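# EXACT AGREEMENT OF $C_p$, CROSS-VALIDATION AND GENERALIZED CROSS-VALIDATION: NESTED MODELS

Claude

*Autonomous unpublished manuscript*

For nested least-squares models, $C_p$, cross-validation and generalized cross-validation are known to attain asymptotically the same loss. We ask when they select the same model. Let $r_n$ be the smallest total risk in the class, in units of the error variance. Assume the conditions of Li (1987): independent identically distributed errors with eight moments, a balanced design, and $r_n\to\infty$. Then $C_p$ and generalized cross-validation coincide with probability tending to one if $r_n=o(n^{2/3})$, and all three procedures coincide if $r_n=o(n^{1/2})$. Neither rate can be improved. The proofs rest on showing that the minimum of $C_p$ is isolated at every scale.

*Key words and phrases.* Model selection, equivalence of criteria, minimum of a random walk, invariance principle, leverage.

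## 1. Introduction.

Let $\mathbf y=\mu+\mathbf e$ be a vector of $n$ observations. The errors $e_i$ are independent with a common law that has mean $0$ and variance $\sigma^2>0$ and does not depend on $n$. An ordered list of $p_n$ linearly independent regressors is given, and $u_1,\dots,u_{p_n}$ is its Gram–Schmidt orthonormalization. Both the design and $\mu$ may change with $n$.

Model $h\in H_n=\{1,\dots,p_n\}$ estimates $\mu$ by $M(h)\mathbf y$, where $M(h)=\sum_{j\le h}u_ju_j'$. The diagonal entries $m_i(h)$ of $M(h)$ are called self-weights. Put

$$A(h)=I-M(h),\qquad S(h)=\|A(h)\mathbf y\|^2,\qquad B(h)=\|A(h)\mu\|^2 .$$

The total risk of model $h$ is $B(h)+\sigma^2h$, and we write

$$r=r_n=\min_{h\in H_n}\{h+B(h)/\sigma^2\}.$$

We compare three procedures, with ties broken arbitrarily.

(i) $C_p$ [Mallows (1973)]: $\hat h_M$ minimizes $C(h)=S(h)+2\sigma^2h$.

(ii) Generalized cross-validation, or GCV [Craven and Wahba (1979)]: $\hat h_G$ minimizes $S(h)/(n-h)^2$.

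(iii) Delete-one cross-validation [Allen (1974), Stone (1974)]: $\hat h_C$ minimizes $\mathrm{CV}(h)=\sum_i(1-m_i(h))^{-2}(A(h)\mathbf y)_i^2$.

Li (1987) proved that each of them is asymptotically optimal, meaning that its loss divided by the smallest loss in the class tends to one in probability. His conditions amount to the following, for some constants $\gamma<1$ and $\Lambda$:

$$r_n\to\infty,\qquad r_n/n\to0,\qquad p_n\le\gamma n;\tag{A.1}$$

$$Ee_1^8<\infty;\tag{A.2}$$

$$m_i(h)\le\min\{\gamma,\Lambda h/n\}\quad\text{for all } i,h.\tag{A.3}$$

He also argued that (ii) and (iii) are forms of (i). This suggests a stronger question than equality of losses: does

$$P\{\hat h_M=\hat h_G=\hat h_C\}\to1\tag{1.1}$$

hold? If it does, every statistic computed from the data and the selected model is asymptotically the same, in total variation, under the three procedures.

Optimality says little about (1.1), since many models may be nearly optimal.

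**EXAMPLE.** Let the errors be normal, and let $\mu=\sigma(u_2+\dots+u_{p_n})$ with $p_n\to\infty$. All models have the same risk, and $C(h)$ is a random walk without drift. Thus $\hat h_M/p_n$ has a limiting arcsine law. For (1.1) to hold, the three criteria must pick the same one of $p_n$ equally good candidates.

We answer the question as follows, under (A.1)–(A.3).

- GCV agrees with $C_p$ with probability tending to one if $r_n=o(n^{2/3})$. For normal errors (A.3) is not needed.
- Statement (1.1) holds if $r_n=o(n^{1/2})$. Between $n^{1/2}$ and $n^{2/3}$, the relevant feature of the design is the largest increase of a self-weight caused by one regressor.
- Both rates are sharp, already for normal errors.

No condition is placed on $\mu$ other than the size of $r_n$. For the regular bias sequence $B(h)=\sigma^2nh^{-2\alpha}$ we also show that the threshold for GCV moves to $r_n\asymp n^{3/4}$, that is, to $\alpha=1/6$.

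Earlier equivalence results are of two kinds. With a fixed list of models, Stone (1977) related cross-validation to Akaike's criterion. In the same setting, Nishii (1984) obtained a common limit law for the models chosen by several criteria. Shibata (1976) and Woodroofe (1982) used random walks to describe the selected order when the true order is finite.

When the optimal dimension grows, the results of Shibata (1981), Li (1987) and Shao (1997) concern losses; see the survey of Arlot and Celisse (2010). For a continuous bandwidth, Härdle, Hall and Marron (1988) showed that the usual selectors have the same second-order behavior. Leeb (2008) studied dimensions proportional to $n$, where GCV and $C_p$ have different targets. We know of no earlier result on exact agreement when the optimal dimension grows and the selected order remains random.

Section 2 shows that the minimum of $C_p$ is isolated. Sections 3 and 4 apply this to GCV and to cross-validation. Section 5 establishes sharpness, and the longer proofs are collected in Section 6. Only nested models are treated.

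## 2. $C_p$.

For $s>0$, let $\hat h(s)$ minimize $S(h)+2sh$, so that $\hat h_M=\hat h(\sigma^2)$. We shall use the following results of Li (1987), namely his (2.2)–(2.4), Corollaries 2.1 and 2.2, Theorem 3.2 with Section 3.1, and Theorem 5.2.

**PROPOSITION 2.1 (Li).** *Assume* (A.1) *and* (A.2). *Then, in probability,*

$$\max_{h\in H_n}\frac{|\langle\mathbf e,A(h)\mu\rangle|+\big|\|M(h)\mathbf e\|^2-\sigma^2h\big|}{B(h)+\sigma^2h}\to0.\tag{2.1}$$

*Moreover, $\{\hat h+B(\hat h)/\sigma^2\}/r_n\to1$ in probability for $\hat h=\hat h_M$, for $\hat h=\hat h_G$, and for $\hat h=\hat h(\hat\sigma^2)$ with any consistent $\hat\sigma^2$. Under* (A.3) *the same is true of $\hat h_C$.*

Let $J_n=\{a,\dots,b\}$ be the smallest interval containing every $h\in H_n$ with $h+B(h)/\sigma^2\le2r_n$. Since $B$ is nonincreasing,

$$h\le2r_n\quad\text{and}\quad B(h)\le2\sigma^2r_n\qquad\text{for }h\in J_n.\tag{2.2}$$

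Each selection in Proposition 2.1 lies in $J_n$ with probability tending to one.

A bound on the gap between the two smallest values of $C$ would not suffice for our purpose. In the Example that gap is of order one, while the discrepancy between the criteria can be unbounded. We need a margin that grows with the distance from the minimizer. For a nondecreasing function $\omega\ge0$ on the positive integers, put

$$\|\omega\|_*=\sum_{\ell\ge1}\omega(\ell)\ell^{-3/2}.$$

With $K$ an absolute constant, and for $\varepsilon,W>0$ and $n\ge2$,

$$\|\varepsilon\min(\ell,W)\|_*\le K\varepsilon\sqrt W,\qquad \big\|\varepsilon\sqrt{\min(\ell,n)}\big\|_*\le K\varepsilon\log n.\tag{2.3}$$

**THEOREM 2.1.** *Let the errors be normal. Let $J$ be an interval in $H_n$, and let $\hat h$ minimize $C$ over $J$. There is an absolute constant $K$ such that, for every design, every $\mu$ and every nondecreasing $\omega\ge 0$,*

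$$P\{C(k)-C(\hat h)\le\sigma^2\omega(|k-\hat h|)\text{ for some }k\in J,\ k\ne\hat h\}\le K\|\omega\|_* .$$

The bound holds whatever the drift of the walk $C$, and it has no factor for the number of models. The proof conditions on all steps outside a block that separates two competitors. For single coordinates this device is familiar from the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and from Beier and Vöcking (2006). Here it is applied to blocks of all lengths.

For other error laws the steps of $C$ are dependent, and they may have no density. We shall work under the following alternative:

$$\text{the errors are normal, or (A.3) holds and }r_n=O(n^{3/4-c})\text{ for some }c>0.\tag{A.4}$$

**THEOREM 2.2.** *Assume* (A.1), (A.2) *and* (A.4). *Let $\omega_n\ge0$ be nondecreasing, with $\|\omega_n\|_*\to0$. Then, with probability tending to one,*

$$C(k)-C(\hat h_M)>\sigma^2\omega_n(|k-\hat h_M|)\qquad\text{for all }k\in J_n,\ k\ne\hat h_M .$$

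The first application concerns an estimated variance.

**COROLLARY 2.1.** *Assume* (A.1), (A.2) *and* (A.4). *Suppose that $\hat\sigma^2-\sigma^2=O_p(\varepsilon_n)$, where $\varepsilon_n\to0$ and $\varepsilon_n^2W_n\to0$. Then*

$$P\{0<|\hat h(\hat\sigma^2)-\hat h_M|\le W_n\}\to0 .$$

*In particular, $P\{\hat h(\hat\sigma^2)=\hat h_M\}\to1$ if $\hat\sigma^2-\sigma^2=o_p(r_n^{-1/2})$.*

**PROOF.** For $k=\hat h(\hat\sigma^2)$, minimality gives

$$C(k)-C(\hat h_M)\le2|\hat\sigma^2-\sigma^2|\,|k-\hat h_M|.\tag{2.4}$$

Choose $\varepsilon_n'>0$ with $\varepsilon_n/\varepsilon_n'\to0$ and $\varepsilon_n'^2W_n\to0$. Apply Theorem 2.2 to $\omega_n(\ell)=\varepsilon_n'\min(\ell,W_n)$, using (2.3). For the last assertion take $W_n=2r_n$. □

Under these conditions, therefore, a $\sqrt n$-consistent estimate of the variance leads to the very model that the true variance would select.

## 3. Generalized cross-validation.

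The usual comparison of GCV with $C_p$ is a Taylor expansion. An elementary convexity argument makes it exact.

**LEMMA 3.1.** *Put $\hat\sigma_G^2=S(\hat h_G)/(n-\hat h_G)$. Then $\hat h_G$ minimizes $S(h)+2\hat\sigma_G^2h$.*

**PROOF.** Let $x=(n-h)/(n-\hat h_G)$. Then

$$S(h)\ge x^2S(\hat h_G)\ge(2x-1)S(\hat h_G)=S(\hat h_G)+2\hat\sigma_G^2(\hat h_G-h).\qquad\square$$

Now $S(h)=\|\mathbf e\|^2-\|M(h)\mathbf e\|^2+2\langle\mathbf e,A(h)\mu\rangle+B(h)$. Under (A.1) and (A.2), it follows from (2.1) and (2.2) that

$$\hat\sigma_G^2-\sigma^2=B(\hat h_G)/n+o_p(r_n/n)+O_p(n^{-1/2})=O_p(r_n/n+n^{-1/2}).\tag{3.1}$$

**THEOREM 3.1.** *Assume* (A.1), (A.2) *and* (A.4). *If $W_n=o(n^2/r_n^2)$, then*

$$P\{0<|\hat h_G-\hat h_M|\le W_n\}\to0.$$

*In particular, $P\{\hat h_G=\hat h_M\}\to1$ if $r_n=o(n^{2/3})$.*

**PROOF.** Both selections lie in $J_n$ with probability tending to one, so we may suppose that $W_n\le2r_n=o(n)$. Apply Corollary 2.1 with $\varepsilon_n=r_n/n+n^{-1/2}$. If $r_n=o(n^{2/3})$, then $W_n=2r_n$ is allowed. □

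Thus the two procedures do not disagree by a little. Either they select the same model, or their selections are at a distance of order at least $n^2/r_n^2$.

**REMARK 3.1.** Suppose that $\hat h$ minimizes $S(h)\Xi_n(h)$, where $(\log\Xi_n)'=2n^{-1}\{1+O(r_n/n)\}$ on $[1,2r_n]$, and that $P\{\hat h\in J_n\}\to1$. Expanding the inequality $S(\hat h_M)\ge S(\hat h)\Xi_n(\hat h)/\Xi_n(\hat h_M)$ gives (2.4), with $O_p(r_n/n+n^{-1/2})$ in place of $\hat\sigma^2-\sigma^2$. Hence Theorem 3.1 also holds for AIC, final prediction error and $S_p$, whenever these are asymptotically optimal.

### 3.1. *Polynomially decreasing bias.*

When the risk has a well-marked minimum, the selections are more concentrated, and agreement persists beyond $n^{2/3}$. In the next theorem $r_n\asymp n^{1/(2\alpha+1)}$.

**THEOREM 3.2.** *Assume* (A.2). *Suppose that $B(h)=\sigma^2nh^{-2\alpha}$ on $H_n$, where $\alpha>0$, $p_n\le\gamma n$ and $p_nn^{-1/(2\alpha+1)}\to\infty$.*

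(i) *If $\alpha>1/6$, and either the errors are normal or* (A.3) *holds, then $P\{\hat h_G=\hat h_M\}\to1$.*

(ii) *If $\alpha<1/6$, then $P\{\hat h_G<\hat h_M\}\to1$.*

## 4. Cross-validation.

Cross-validation depends on where the residuals are located, and not only on their sum of squares. Two features of the design enter. With $j,h\in H_n$ restricted to be at most $2r_n$, let

$$\kappa=\kappa_n=\max_{i,j}u_{ji}^2,\qquad d=d_n=\max_h\Big\{\max_im_i(h)-\min_im_i(h)\Big\}.$$

Here $u_{ji}^2=m_i(j)-m_i(j-1)$ is the increase of the $i$th self-weight caused by the $j$th regressor. Put $\lambda=2\Lambda r_n/n$. Under (A.3),

$$1/n\le\kappa\le\lambda,\qquad d\le\lambda.\tag{4.1}$$

The next lemma identifies the leading difference between the two criteria. For $h<k$ in $J_n$ write

$$\ell=k-h,\quad P=M(k)-M(h),\quad X=C(k)-C(h),\quad f=\mu-M(k)\mathbf y,\quad \nu=\min(\kappa\ell,\lambda).$$

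Also let $\zeta=d\sqrt r+n^{-1/30}$.

**LEMMA 4.1.** *Assume* (A.1)–(A.3), *$r_n=O(n^{2/3})$ and $\sigma=1$. For each $\eta>0$ there is a constant $K_\eta$ with the following property. With probability tending to one, for all $h<k$ in $J_n$, we have $\|f\|^2\le5r$ and*

$$\Big|\mathrm{CV}(k)-\mathrm{CV}(h)-X-2\sum_iP_{ii}f_i^2\Big|\le\eta\nu r+K_\eta\big(\lambda\ell+\zeta\sqrt\ell+\zeta|X|\big).$$

The term $2\sum P_{ii}f_i^2$ is an additional charge on regressors that are concentrated where the fit is poor.

**THEOREM 4.1.** *Assume* (A.1)–(A.3) *and*

$$\kappa_nr_n^3/n\to0,\tag{4.2}$$

$$d_n\sqrt{r_n}\,\log n\to0.\tag{4.3}$$

*Then* (1.1) *holds.*

By (4.1), we obtain a statement that needs only Li's conditions and a rate.

**COROLLARY 4.1.** *Under* (A.1)–(A.3), *statement* (1.1) *holds if $r_n=o(n^{1/2})$.*

Condition (4.2) implies $r_n=o(n^{2/3})$. Condition (4.3) is automatic when $r_n=o((n/\log n)^{2/3})$, and we do not know whether it is needed in the remaining range.

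### 4.1. *Trigonometric regression.*

Take equally spaced points on the circle and the first $p_n\le n/2$ trigonometric regressors. Then (A.3) holds for large $n$, and $\kappa_n,d_n\le2/n$. Under (A.1) and (A.2), all three procedures therefore agree with probability tending to one whenever $r_n=o(n^{2/3})$.

## 5. Sharpness of the rates.

The following theorem shows that $o$ cannot be replaced by $O$ in the condition $r_n=o(n^{2/3})$, in (4.2), or in Corollary 4.1.

**THEOREM 5.1.** *Let the errors be normal and let $\varepsilon>0$. There is a constant $A_0$ for which the following statements hold.*

(i) *Take any design and any integers $\ell_n=o(n)$ with $A_0n^{2/3}\le\ell_n<p_n\le\gamma n$. Then there is a $\mu$ with $r_n=2\ell_n+1$ and*

$$\limsup P\{\hat h_G=\hat h_M\}\le\varepsilon.$$

(ii) *Take any positive integers $q_n=o(n^{2/3})$ and $N_n$ with $n/q_n\le N_n\le q_n^3/(A_0n)$. Then there are a design and a $\mu$ satisfying* (A.1) *and* (A.3), *with $2q_n\le r_n\le3q_n$ and $1/N_n\le\kappa_n\le2/N_n$, such that*

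$$\limsup P\{\hat h_C=\hat h_M\}\le\varepsilon.$$

In (ii) one may take $N_n=\lceil n/q_n\rceil$ and $q_n$ a large multiple of $\sqrt n$. In that case GCV agrees with $C_p$, by Theorem 3.1, while cross-validation does not.

## 6. Proofs.

We take $\sigma=1$. The letter $K$ denotes a constant that does not depend on $n$ or on the model indices. Put $z_j=\langle u_j,\mathbf y\rangle$, so that $C(j)-C(j-1)=2-z_j^2$.

**PROOF OF THEOREM 2.1.** The $z_j$ are independent normal variables with unit variance, and the values of $C$ are almost surely distinct. We may assume that $\omega(3)\le1$, since otherwise $\|\omega\|_*\ge3^{-3/2}$.

For $t<t'$ in $J$, let $h^-(t)$ minimize $C$ over $\{h\in J:h\le t\}$, and let $h^+(t')$ minimize $C$ over $\{h\in J:h\ge t'\}$. Both are determined by the $z_j$ with $j\notin(t,t']$. Moreover,

$$C(h^+(t'))-C(h^-(t))=-\sum_{t<j\le t'}z_j^2+\big(\text{a function of the }z_j\text{ with }j\notin(t,t']\big).\tag{6.1}$$

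Call $k\ne\hat h$ *close* if $C(k)-C(\hat h)\le\omega(|k-\hat h|)$. If a close index exists, take one, $k$, that is farthest from $\hat h$. Let $k_1<k_2$ be the pair $\hat h,k$ in increasing order, and let $\ell=k_2-k_1$. We claim that, whenever $k_1\le t<t'\le k_2$,

$$h^-(t)\ge k_1,\qquad h^+(t')\le k_2,\qquad |C(h^+(t'))-C(h^-(t))|\le\omega(\ell).\tag{6.2}$$

Suppose that $k>\hat h$; the other case is symmetric. Then $h^-(t)=\hat h$ and $C(\hat h)\le C(h^+(t'))\le C(k)$. If $h^+(t')>k$, then $h^+(t')$ is close because $\omega$ is nondecreasing. This contradicts the choice of $k$, and (6.2) follows.

First consider $2s\le\ell<4s$, where $s\in\{2,4,8,\dots\}$. There is a multiple $t$ of $s$ with $k_1\le t<t+s\le k_2$. By (6.2), the event

$$F_t=\{h^-(t)\ge t-3s,\ h^+(t+s)\le t+4s\}$$

occurs, and the difference (6.1) with $t'=t+s$ is at most $\omega(4s)$ in absolute value.

A noncentral $\chi^2_s$ law is a mixture of central ones with at least $s$ degrees of freedom, so its density is at most $K/\sqrt s$. Conditioning on the $z_j$ outside $(t,t+s]$ therefore bounds the probability of these two events together by $K\omega(4s)s^{-1/2}P(F_t)$.

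On $F_t$ we have $\hat h\in[t-3s,t+4s]$, whatever the values of the steps inside the block. Hence at most eight of the events $F_t$ occur, and $\sum_tP(F_t)\le8$. The case $\ell\ge4$ thus has probability at most

$$K\sum_s\omega(4s)s^{-1/2}\le K\sum_s\sum_{4s\le m<8s}\omega(m)m^{-3/2}\le K\|\omega\|_* .$$

For $\ell\le3$, take $t=k_1$ and $t'=k_2$ in (6.2). Then

$$h^-(t)=t,\qquad h^+(t+\ell)=t+\ell,\qquad\Big|2\ell-\sum_{t<j\le t+\ell}z_j^2\Big|\le\omega(3).$$

The first two conditions force $\hat h\in[t,t+\ell]$, so their joint probabilities sum over $t$ to at most 4. The third is independent of them. Its probability is at most $2\omega(3)$, because every noncentral $\chi^2$ density is at most one on $[1,\infty)$. This case also contributes at most $K\|\omega\|_*$. □

**PROOF OF THEOREM 2.2.** For normal errors the result follows from Theorem 2.1 and Proposition 2.1. Otherwise we may choose $c\in(0,1/4]$ so that, for large $n$,

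$$m_i(b)\le\lambda_0:=n^{-1/4-c}\quad\text{for all } i.$$

We compare $\mathbf e$ with a standard normal vector $\mathbf g$ by Lindeberg's method. The use of smoothed maxima with stable weights comes from Chernozhukov, Chetverikov and Kato (2013). Randomized replacement was used by Deng and Zhang (2020) and, for quadratic forms, by Koike (2019). Set

$$\tau=n^{1/8},\qquad L=\log n,\qquad\delta=n^{-c/10},\qquad\beta=L/\delta .$$

*Step 1. Truncation.* Let $\bar e_i=e_i1\{|e_i|\le\tau\}$, and define $\bar g_i$ in the same way. By (A.2), $\bar{\mathbf e}=\mathbf e$ and $\bar{\mathbf g}=\mathbf g$ with probability tending to one. Also

$$|E\bar e_1|\le K\tau^{-7},\qquad|E\bar e_1^2-1|\le K\tau^{-6},\qquad E\bar e_1^4\le K,\tag{6.3}$$

and the same bounds hold for $\bar g_1$.

For $0\le t\le1$, let $\xi(t)$ have independent coordinates, each distributed as $\bar e_1$ with probability $t$ and as $\bar g_1$ otherwise. Put

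$$\mathcal G=\Big\{x:\ \max_i|x_i|\le\tau,\ \max_{j\le b}|\langle u_j,x\rangle|\le L\Big\}.$$

For $j\le b$, the sum $\langle u_j,\xi(t)\rangle$ has mean $o(1)$ and variance at most one. Its terms are bounded by $\tau\sqrt{\lambda_0}=n^{-c/2}$. Bernstein's inequality gives $P\{\xi(t)\notin\mathcal G\}=o(n^{-1})$, uniformly in $t$.

For an ordered pair $\alpha=(h,k)$ of distinct elements of $J_n$, let $\ell=|k-h|$. Let $P$ be the projection onto the span of the $u_j$ with $\min(h,k)<j\le\max(h,k)$. Define

$$D_\alpha(x)=\sum_iP_{ii}(x_i^2-1),$$

$$X_\alpha(x)=\pm\Big(\ell-\|P\mu\|^2-2\langle P\mu,x\rangle-\sum_{i\ne i'}P_{ii'}x_ix_{i'}\Big),$$

with the upper sign when $k>h$. Then $C(k)-C(h)=X_\alpha(\mathbf e)\mp D_\alpha(\mathbf e)$.

The sum $D_\alpha(\bar{\mathbf e})$ has terms bounded by $\lambda_0\tau^2=n^{-c}$ and variance at most $K\lambda_0\ell$. Its mean is at most $K\ell\tau^{-6}\le Kn^{-1/4}\sqrt\ell$ in absolute value. Bernstein's inequality and a union bound show that, with probability tending to one,

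$$|D_\alpha(\mathbf e)|\le n^{-c/2}\sqrt\ell\quad\text{for all }\alpha.\tag{6.4}$$

The same is true of $\mathbf g$.

*Step 2. A max–min statistic.* Put

$$s_\alpha=\sqrt\ell+\|P\mu\|,\qquad Y_\alpha(x)=\frac{X_\alpha(x)-\omega_n(\ell)}{s_\alpha},\qquad T(x)=\max_h\min_{k\ne h}Y_{(h,k)}(x).$$

Suppose that $T(\mathbf e)>\delta$ and (6.4) holds. Then some $h\in J_n$ satisfies $C(k)-C(h)>\omega_n(|k-h|)$ for every other $k\in J_n$. This $h$ equals $\hat h_M$ whenever $\hat h_M\in J_n$. It therefore suffices to prove that $P\{T(\bar{\mathbf e})>\delta\}\to1$.

We first show that $P\{T(\bar{\mathbf g})>4\delta\}\to1$. Apply Theorem 2.1 to the data $\mu+\mathbf g$ and the function $2\omega_n(\ell)+\delta L^2\sqrt{\min(\ell,n)}$, whose norm tends to zero by (2.3). With probability tending to one, there is an $h\in J_n$ such that

$$\Delta:=C(k)-C(h)>2\omega_n(\ell)+\delta L^2\sqrt\ell\qquad\text{for all }k\in J_n,\ k\ne h.$$

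We have $\|P(\mu+\mathbf g)\|^2\le2\ell+\Delta$, and $\|P\mathbf g\|\le L\sqrt\ell$ when $\mathbf g\in\mathcal G$. Hence $s_\alpha\le(L+3)\sqrt\ell+\Delta/2$. Together with (6.4) for $\mathbf g$, this gives for large $n$

$$X_\alpha(\mathbf g)-\omega_n(\ell)-4\delta s_\alpha\ge\Delta/2-\omega_n(\ell)-\delta(4L+13)\sqrt\ell>0,$$

as required.

*Step 3. Smoothing.* Define

$$U_h=-\beta^{-1}\log\sum_{k\ne h}e^{-\beta Y_{(h,k)}},\qquad T_\beta=\beta^{-1}\log\sum_he^{\beta U_h}.$$

Then $|T_\beta-T|\le\delta$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. The function $F=\psi(T_\beta/\delta)$ satisfies

$$1\{T>4\delta\}\le F\le1\{T>\delta\}.$$

It remains to prove that $EF(\bar{\mathbf e})-EF(\bar{\mathbf g})\to0$.

Let $\pi_h\propto e^{\beta U_h}$ and $\pi_{k|h}\propto e^{-\beta Y_{(h,k)}}$ be probability weights, and put $\pi_{(h,k)}=\pi_h\pi_{k|h}$. Each $Y_\alpha$ is affine in $x_i$, with slope

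$$v_{\alpha i}=\mp2\{(P\mu)_i+(Px)_i-P_{ii}x_i\}/s_\alpha ,$$

which does not depend on $x_i$.

The $m$th derivative of $U_h$ in $x_i$ is $(-\beta)^{m-1}$ times the $m$th cumulant of $v_{(h,\cdot)i}$ under $\pi_{\cdot|h}$. With moments and the third cumulant $\mathrm{cum}_3$ taken under $\pi_h$, we have

$$T_\beta'=EU',\qquad T_\beta''=EU''+\beta\operatorname{Var}U',$$

$$T_\beta'''=EU'''+3\beta\operatorname{Cov}(U',U'')+\beta^2\mathrm{cum}_3(U').$$

Hölder's inequality, the chain rule and $\delta^{-1}\le\beta$ now yield

$$|\partial_i^mF|\le K\beta^m\sum_\alpha\pi_\alpha|v_{\alpha i}|^m,\qquad m=1,2,3.\tag{6.5}$$

For $x\in\mathcal G$ we have $\|Px\|\le L\sqrt\ell$. Also $|(Pw)_i|\le\sqrt{\lambda_0}\,\|Pw\|$ for every vector $w$, and $\sum_iP_{ii}^2x_i^2\le\tau^2\lambda_0\ell\le\ell$. Consequently,

$$\max_i|v_{\alpha i}|\le KL\sqrt{\lambda_0},\qquad\sum_iv_{\alpha i}^2\le KL^2.\tag{6.6}$$

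Moving one coordinate of $x\in\mathcal G$ within $[-\tau,\tau]$ changes every $\beta Y_\alpha$ by at most $K\beta\tau L\sqrt{\lambda_0}=o(1)$. For large $n$, it therefore changes every $\pi_\alpha$ by a factor of at most $e^4$.

*Step 4. Interpolation.* Let $F_i(w)$ be the value of $F$ at $\xi(t)$ with the $i$th coordinate replaced by $w$. Then

$$\frac{d}{dt}EF(\xi(t))=\sum_iE\{F_i(\bar e_i)-F_i(\bar g_i)\},$$

where $\bar e_i$ and $\bar g_i$ are independent of $\xi(t)$. The event $\xi(t)\notin\mathcal G$ contributes $o(1)$, since $0\le F\le1$.

Given $\xi(t)\in\mathcal G$, expand $F_i$ about $0$. By (6.3), the $i$th term is at most

$$K\Big\{\tau^{-7}|F_i'(0)|+\tau^{-6}|F_i''(0)|+\sup_{|w|\le\tau}|F_i'''(w)|\Big\}$$

in absolute value. By the last paragraph of Step 3, we may apply (6.5) with the weights $\pi_\alpha(\xi(t))$, which are the same for all $i$. Summing over $i$ and using (6.6) gives the bound

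$$K\{\beta\tau^{-7}\sqrt n\,L+\beta^2\tau^{-6}L^2+\beta^3L^3\sqrt{\lambda_0}\}\to0 .$$

This is uniform in $t$, and integration over $t$ completes the proof. □

**PROOF OF THEOREM 3.2.** Condition (A.1) holds, and $J_n\subset[c_1r,2r]$ for some $c_1>0$. Thus $\langle u_j,\mu\rangle^2=B(j-1)-B(j)\le K$ for $a<j\le b$.

Put $Z(h)=S(h)-ES(h)$. Whittle (1960, Theorem 2) bounds the fourth moments of centered linear and quadratic forms in $\mathbf e$ by $K$ times the fourth power of the Euclidean norm of their coefficients. Therefore

$$E|Z(k)-Z(h)|^4\le K|k-h|^2\qquad\text{for } h,k\in J_n.$$

Since the exponent $2$ exceeds one, the maximal inequality of Móricz (1976, Theorem 1) gives

$$E\max_{h\in J_n,\ |h-h_0|\le w}|Z(h)-Z(h_0)|^4\le Kw^2\qquad\text{for } h_0\in J_n.\tag{6.7}$$

Let $s=s_n\to1$ be deterministic. Up to a constant, $ES(h)+2sh$ equals $nh^{-2\alpha}+(2s-1)h$. This function is minimized over the positive reals at

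$$h_s=\{2\alpha n/(2s-1)\}^{1/(2\alpha+1)}.$$

Its second derivative is at least $c_2/r$ on $(0,3r]$, for some $c_2>0$.

Let $h_0\in J_n$ be the integer nearest to $h_s$, and let $w\ge r^{2/3}$. Suppose that $\hat h(s)\in J_n$ and $w\le|\hat h(s)-h_0|<2w$. Then $|Z(\hat h(s))-Z(h_0)|\ge w^2/(Kr)$, and by (6.7) this event has probability at most $Kr^4/w^6$. Summing over dyadic $w$, as is usual in cube-root asymptotics, we obtain

$$\hat h(s)=h_s+O_p(r^{2/3}).\tag{6.8}$$

Note also that $\hat h(s)$ is nonincreasing in $s$.

For (i), use Lemma 3.1, (3.1), monotonicity and (6.8) to get

$$|\hat h_G-\hat h_M|=O_p\big(r^{2/3}+r^2/n+r/\sqrt n\big).$$

When $\alpha>1/6$ we have $r=O(n^{3/4-c})$ for some $c>0$. Then (A.4) holds and each of the three terms is $o(n^2/r^2)$. Theorem 3.1 applies.

For (ii), observe that $B(h)\ge B(b)\ge r/K$ on $J_n$, and that $r/n^{3/4}\to\infty$. By (3.1), there is a $c_3>0$ such that $\hat\sigma_G^2>s:=1+c_3r/n$ with probability tending to one. On this event,

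$$\hat h_M-\hat h_G\ge\hat h(1)-\hat h(s)\ge r^2/(Kn)+O_p(r^{2/3}).$$

The first term on the right dominates. □

**PROOF OF LEMMA 4.1.** Keep $\tau=n^{1/8}$ and $L=\log n$. Since $\lambda=O(n^{-1/3})$, the bound (6.4) holds with $c=1/15$. By (2.1) and (2.2),

$$\|f\|^2=B(k)+\|M(k)\mathbf e\|^2\le5r$$

for all $k\in J_n$, with probability tending to one.

We need one concentration inequality [Boucheron, Lugosi and Massart (2013), Theorem 6.10]. A convex $1$-Lipschitz function of independent variables in $[-\tau,\tau]$ exceeds its mean by $x$ with probability at most $\exp(-x^2/8\tau^2)$.

For any matrix $G$, (6.3) gives $E\|G\bar{\mathbf e}\|\le\|G\|_F+\|G\|$ for large $n$, where $\|G\|_F$ and $\|G\|$ are the Frobenius and operator norms. Hence, for any prescribed collection of at most $n^2$ matrices, with probability tending to one all of them satisfy

$$\|G\mathbf e\|\le\|G\|_F+6\tau\sqrt L\,\|G\|.\tag{6.9}$$

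Let $\Omega_h$ be the diagonal matrix with entries $(1-m_i(h))^{-2}-1$, and put $\rho=A(k)\mathbf y=\mathbf e+f$. Since $A(h)\mathbf y=\rho+P\mathbf y$,

$$\begin{aligned}\mathrm{CV}(k)-\mathrm{CV}(h)-X={}&\{\langle\rho,(\Omega_k-\Omega_h)\rho\rangle-2\ell\}\\&-2\langle P\mathbf y,\Omega_h\rho\rangle-\langle P\mathbf y,\Omega_hP\mathbf y\rangle.\end{aligned}\tag{6.10}$$

We treat the three terms in turn.

The entries of $\Omega_k-\Omega_h$ are $\{2+O(\lambda)\}P_{ii}$, and $P_{ii}\le\nu$. With $D=\operatorname{diag}(P_{ii})$, it follows that

$$\langle\rho,(\Omega_k-\Omega_h)\rho\rangle=\{2+O(\lambda)\}\Big\{\ell+D_{(h,k)}(\mathbf e)+2\langle D\mathbf e,f\rangle+\sum_iP_{ii}f_i^2\Big\}.$$

Let $\Pi$ be the projection onto the span of $u_1,\dots,u_b,\mu$. This span contains $f$. Also $\Pi=M(b)+vv'$ with $\|v\|\le1$, so that

$$\|\Pi D\|_F^2=\sum_i\Pi_{ii}P_{ii}^2\le\lambda\nu\ell+\nu^2,\qquad\|\Pi D\|\le\nu .$$

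By (6.9),

$$|\langle D\mathbf e,f\rangle|\le\sqrt{5r}\,\big(\sqrt{\lambda\nu\ell}+7\nu\tau\sqrt L\big)\le\frac{\eta\nu r}{10}+K_\eta(\lambda\ell+\lambda\tau^2L).$$

For large $n$ we have $\lambda\tau^2L\le n^{-1/30}$. Moreover, $\sum P_{ii}f_i^2\le5\nu r$ and $\lambda\to0$. Using (6.4), we see that the first term of (6.10) differs from $2\sum P_{ii}f_i^2$ by at most $\eta\nu r+K_\eta(\lambda\ell+\zeta\sqrt\ell)$.

For the second term, note that $P\rho=0$. We may therefore subtract from $\Omega_h$ its smallest diagonal entry times $I$. The resulting matrix $\Omega$ has $\|\Omega\|\le3d$. By (6.9) and $\ell\le2r$,

$$|\langle P\mathbf y,\Omega\rho\rangle|\le\|P\mathbf y\|\big(\|P\Omega\mathbf e\|+\|\Omega f\|\big)\le Kd\big(\sqrt r+\tau\sqrt L\big)\|P\mathbf y\|\le K\zeta\|P\mathbf y\|.$$

Since $\|P\mathbf y\|^2=2\ell-X$, this is at most $K\zeta(\sqrt\ell+|X|)$.

The third term is at most $3\lambda(2\ell+|X|)$ in absolute value, and $\lambda\le\zeta$ for large $n$. Adding the three bounds proves the lemma. □

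**PROOF OF THEOREM 4.1.** By (4.1) and (4.2), $r=o(n^{2/3})$. Hence (A.4) holds, and Theorem 3.1 takes care of $\hat h_G$. By (4.3), $\zeta\log n\to0$.

Suppose that $\hat h_C$ and $\hat h_M$ are distinct elements of $J_n$ at distance $\ell$. Put $\Delta=C(\hat h_C)-C(\hat h_M)\ge0$. Since $\mathrm{CV}(\hat h_C)\le\mathrm{CV}(\hat h_M)$ and $\sum P_{ii}f_i^2\le5\nu r$, on the event of Lemma 4.1 with $\eta=1$ we have

$$\Delta\le K(\nu r+\lambda\ell+\zeta\sqrt\ell)+K\zeta\Delta .$$

For large $n$ this implies $\Delta\le\omega_n(\ell)$, where

$$\omega_n(\ell)=2K\Big\{r\kappa\min(\ell,\lambda/\kappa)+\lambda\min(\ell,2r)+\zeta\sqrt{\min(\ell,n)}\Big\}.$$

By (2.3),

$$\|\omega_n\|_*\le K\big(r\sqrt{\kappa\lambda}+\lambda\sqrt r+\zeta\log n\big).$$

The first two terms are $O((\kappa r^3/n)^{1/2})$, because $\kappa\ge1/n$. Thus $\|\omega_n\|_*\to0$, and Theorem 2.2 shows that the supposed event has probability tending to zero. □

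**PROOF OF THEOREM 5.1.** Both constructions contain a block of regressors $q+1,\dots,q+\ell$ of the following kind. The means of $z_{q+1},\dots,z_{q+\ell-1}$ are zero, and $z_{q+\ell}$ has mean $\sqrt{\ell+t}$, where $t>0$ and $t^2\ge A_0\ell/2$.

The sum $Q=\sum_{q<j\le q+\ell}z_j^2$ has mean $2\ell+t$ and variance $6\ell+4t$. On $q\le h<q+\ell$, the process $C(h)$ is a random walk with steps $2-\chi_1^2$. These steps have mean one, so the overall minimum of such a walk is almost surely finite. By this fact and Chebyshev's inequality, for $A_0\ge1$ large enough the event

$$E=\big\{|Q-2\ell-t|\le t/2,\ \ C(h)>C(q)-t/2\text{ for }q\le h<q+\ell\big\}$$

has probability at least $1-\varepsilon$. On $E$,

$$C(q+\ell)-C(q)=2\ell-Q\in[-3t/2,-t/2],\qquad\hat h_M\notin[q,q+\ell).\tag{6.11}$$

For (i), take $q=1$, $\ell=\ell_n$ and $t=\ell^2/n$. Let $\mu=\sqrt{\ell+t}\,u_{\ell+1}+\sqrt\ell\,v$, where $v$ is a unit vector orthogonal to all the regressors. Then $r=2\ell+1$, and $\hat h_M>\ell$ on $E$.

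Since $B(h)\ge\ell$ for all $h$, (3.1) gives $\hat\sigma_G^2\ge1+\{1-o_p(1)\}\ell/n$. Beyond $\ell+1$ the steps of $C$ are again $2-\chi_1^2$. Therefore, on $E$,

$$\min_{h>\ell}\{S(h)+2\hat\sigma_G^2h\}-\{S(1)+2\hat\sigma_G^2\}\ge-\tfrac32t+\{2-o_p(1)\}t-O_p(1).$$

Here $t\to\infty$. By Lemma 3.1, $P(E\cap\{\hat h_G>\ell\})\to0$, and (i) follows.

For (ii), write $q=q_n$ and $N=N_n$, and note that $q\to\infty$, $N\to\infty$ and $N=o(n)$. Put

$$\ell=\lfloor qN/n\rfloor,\qquad t=\ell q/N,\qquad p_n=q+\ell .$$

Then $\ell\ge1$ and $t^2/\ell\ge q^3/(2nN)\ge A_0/2$.

On any set of $m$ observations, the vectors with entries

$$m^{-1/2}\{\cos(2\pi ij/m)+\sin(2\pi ij/m)\},\qquad j=0,\dots,m-1,$$

are orthonormal, and their squared entries are at most $2/m$. Let $u_1,\dots,u_q$ be such vectors supported on the last $n-N$ observations. Let $v_0,\dots,v_\ell$ be such vectors supported on the first $N$ observations, with $v_0$ constant there, and set $u_{q+j}=v_j$ for $1\le j\le\ell$. For large $n$, (A.3) holds with $\Lambda=4$, and $1/N\le\kappa\le2/N$.

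Take

$$\mu=\sqrt n\sum_{j\le q}u_j+\sqrt{\ell+t}\,v_\ell+\sqrt q\,v_0 .$$

Then $r=2q+\ell$ and $J_n=\{q,\dots,p_n\}$. By (6.11) and Proposition 2.1, $P(E\cap\{\hat h_M\ne p_n\})\to0$.

Now apply Lemma 4.1 with $h=q$, $k=p_n$ and $\eta=1/24$. On the first $N$ observations $f=\sqrt q\,v_0-P\mathbf e$, and $P_{ii}\le2\ell/N$. Since $\|P\mathbf e\|^2=O_p(\ell)=o_p(q)$,

$$\Big(\sum_iP_{ii}f_i^2\Big)^{1/2}\ge\sqrt t-\sqrt{2\ell/N}\,\|P\mathbf e\|=\{1-o_p(1)\}\sqrt t .$$

Also $\nu r\le6t$. Since $r=o(n^{2/3})$, we have $\zeta\to0$ and $\lambda\ell=o(\sqrt\ell)=o(t)$. On $E$, the lemma and (6.11) therefore give

$$\mathrm{CV}(p_n)-\mathrm{CV}(q)\ge\big\{-\tfrac32+2-\tfrac14-o_p(1)\big\}t .$$

Hence $P(E\cap\{\hat h_C=p_n\})\to0$, which proves (ii). □
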